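\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ls}{\lesssim}

\begin{document}

\title[The error is the square of the loss]{Stability of accuracy for the training of wide DNNs: the error is the square of the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

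\begin{abstract}
Stability theorems for the training of deep neural networks (DNNs) deduce high accuracy from small cross-entropy loss by the inequality $1-\acc\le\loss/\log2$. We show that along the actual training dynamics this inequality loses a full power of the loss.

We consider two classes that meet along an arbitrary smooth closed hypersurface, with a smooth positive data density. They are learned by gradient flow with an infinitely wide DNN in the kernel regime. The depth is arbitrary, and the activation is the absolute value, ReLU or Leaky ReLU. In input dimensions $3\le n\le8$ we prove that $1-\acc\le C\loss^2$ throughout training. We compute the displacement of the learned decision boundary, which is of order $t^{-2/3}$, and obtain a matching lower bound except for at most one choice of the normal derivative of the density. In higher dimensions the same law holds under a nondegeneracy condition, and $1-\acc\le C\loss^{1+c}$ holds without it. The law carries over to large finite training sets. Giving the two classes unequal weights makes the error proportional to the loss.
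\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A deep neural network (DNN) that sorts objects $x\in\R^n$ into two classes computes two numbers $X_1(x),X_2(x)$, which softmax turns into probabilities. Only the difference $f=X_1-X_2$ matters. If $y(x)=\pm1$ is the correct class, the \emph{classification confidence} is $\delta X=yf$. For a probability measure $\mu$ on the data, the loss and the error at training time $t$ are
\[
\loss(t)=L(f(t))=\int\ell(yf)\,d\mu,\qquad \err(t)=1-\acc(t)=\mu\{yf\le0\},
\]
where $\ell(m)=\log(1+e^{-m})$. Training decreases the first quantity, but one cares about the second.

Berlyand, Jabin and Safsten \cite{BJS} asked why a decrease of the loss should improve accuracy. They and Shmalo \cite{S} studied \emph{stability of accuracy}: once the accuracy is high, it should remain high. Their theorems use a doubling condition on the data to show that an accurate and confident DNN has small loss. They then return to accuracy through
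\begin{equation}\label{markov}
\err(t)\le\frac{\loss(t)}{\log2}.
\end{equation}
The broader problem posed in \cite{S} is to explain the strong correlation between loss and accuracy that is seen on large training sets. The examples there are two classes separated by a curve, learned by wide networks.

The goal of this paper is to determine the relation between loss and accuracy for wide DNNs when the two classes touch along a smooth boundary. Our answer is
\begin{equation}\label{law}
\err(t)\asymp\loss(t)^2\qquad(t\to\infty).
\end{equation}
The precise hypotheses are in Section \ref{results}. The exponent does not depend on the depth, on the piecewise linear activation or on the shape of the boundary. The loss comes from a layer of width $t^{-1/3}$ around the true boundary. Inequality \eqref{markov} allows a fixed fraction of this layer to be misclassified. We prove that training places the learned boundary in the middle of the layer, up to a displacement of order $t^{-2/3}$, and we compute that displacement.

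To leading order the DNN is a large multiple of a perfect classifier, so the leading order does not determine the error. The next order is a singularly perturbed nonlocal equation on the boundary. There are two main difficulties. One is to control this equation at every large time. The other is to show that the limiting classifier crosses the boundary with nonzero slope everywhere. This second point is a regularity theorem for an obstacle problem, and it is the source of the restriction $n\le8$.

\section{Motivation and a model example}

The following calculation is only a guide and is not used in the proofs. Take data on a line, with label $\operatorname{sign}z$ and density $\rho_0+\rho_1z$ near $0$. Let $f(z)=Az+b$ with $A$ large. For small $b$,
\[
L(f)\approx\frac{\rho_0}{A}\Big(\frac{\pi^2}6+\frac{b^2}2\Big)-\frac{\pi^2\rho_1}{6A^2}\,b .
\]
The best offset is $b\approx\pi^2\rho_1/(6\rho_0A)$, and the decision boundary is at $z=-b/A$. Thus the loss is of order $A^{-1}$ and the error is of order $A^{-2}$. The two classes push the boundary with forces of size $A^{-1}$, and these cancel because the density is continuous.

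For a wide DNN, $A$ and $b$ become unknown functions on a curved hypersurface. The network couples their values at all points, and $f$ is not linear across the layer. These effects enter at the same order as $\rho_1$.

\section{Main results}\label{results}

\subsection{The data and the DNN}
Let $D\subset\R^n$, $n\ge2$, be a bounded smooth domain. Let $\mu$ be a probability measure on $D$ whose density $\rho$ is smooth and positive on $\overline D$. The label is $y=\operatorname{sign}\varphi$, where $\varphi\in C^\infty(\overline D)$. We assume that $\Gamma=\{\varphi=0\}$ is a nonempty compact subset of $D$ and that $d\varphi\ne0$ on $\Gamma$. The measure $\mu$ represents an infinite training set. Finite sets are treated in Corollary \ref{finite}.

Put $\sigma(m)=1/(1+e^{-m})$. In the kernel regime, gradient flow for an infinitely wide DNN is the equation \cite{JGH}
\begin{equation}\label{flow}
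f'=\Theta r:=\int\Theta(\cdot,x')\,dr(x'),\qquad r=\big(\mathbf 1_{\{y=1\}}-\sigma(f)\big)\mu .
\end{equation}
We take \eqref{flow} as the definition of training, with any $f(0)\in C^\infty(\overline D)$, for example $f(0)=0$.

We next recall the kernel $\Theta$. Let the activation be $\lambda(m)=\lambda_0m+\lambda_1|m|$, with $\lambda_0^2+\lambda_1^2=1$ and $\lambda_1\neq0$. Up to normalization this includes the absolute value, ReLU and Leaky ReLU. The weights and the first-layer biases start as independent Gaussians. The other biases start at zero, and the last layer is affine. Let $\tilde x=(x,1)$, let $\vartheta_1$ be the angle between $\tilde x$ and $\tilde x'$, and put $\gamma=2\lambda_1^2/\pi$. The standard recursion \cite{CS,JGH} is
\begin{equation}\label{ntk}
\begin{gathered}
\cos\vartheta_{l+1}=\cos\vartheta_l+\gamma(\sin\vartheta_l-\vartheta_l\cos\vartheta_l),\qquad
\Sigma_l=|\tilde x||\tilde x'|\cos\vartheta_l,\\
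\Theta_1=\Sigma_1,\qquad \Theta_{l+1}=1+\Sigma_{l+1}+(1-\gamma\vartheta_l)\Theta_l .
\end{gathered}
\end{equation}
A DNN with $l\ge2$ layers has $\Theta=\Theta_l$ if all layers are trained, and $\Theta=1+\Sigma_l$ if only the last layer is trained. We use only the following properties.

\begin{defn}\label{kernel}
Let $s\ge(n+1)/2$ and $s>3/2$. A symmetric positive semidefinite kernel $\Theta$ on $\R^n$ has \emph{order $s$} if:
\begin{enumerate}
\item it defines a classical pseudodifferential operator with principal symbol $|\xi|_{\mathfrak g}^{-2s}$, for some smooth Riemannian metric $\mathfrak g$;
\item $m(\Theta m)>0$ for every nonzero $m\in H^{-s}(\R^n)$ supported in $\overline D$.
\end{enumerate}
\end{defn}

\begin{lem}\label{dnn}
Let $l\ge2$. The kernel $\Theta_l$ has order $(n+1)/2$ for $n\ge3$. The kernel $1+\Sigma_l$ has order $(n+3)/2$ for $n\ge2$.
\end{lem}

The proof is in Section \ref{appendix}. By G\aa rding's inequality and compactness, a kernel of order $s$ satisfies $m(\Theta m)\asymp\|m\|_{H^{-s}}^2$ for $m$ supported in $\overline D$. These distributions form the dual of $H=H^s(D)$. Hence $\langle\Theta m,h\rangle=m(h)$ defines a scalar product on $H$ whose norm $\|\cdot\|$ is equivalent to the usual one. Equation \eqref{flow} is the gradient flow of the convex function $L$ in $H$. It has a global solution because $\nabla L$ is Lipschitz.

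Near $\Gamma$ we use normal coordinates $(x,z)\in\Gamma\times[-z_0,z_0]$ for $\mathfrak g$, with $z>0$ where $y=1$. We call this set the \emph{collar}, and each segment $\{x\}\times[-z_0,z_0]$ a \emph{fiber}. We may assume that $\varphi=z$ in the collar. There we write $d\mu=\varrho(x,z)\,dx\,dz$, where $dx$ is the surface measure of $\mathfrak g$ on $\Gamma$. Put $\varrho_0=\varrho(\cdot,0)$ and $\varrho_1=\partial_z\varrho(\cdot,0)$.

On the closed convex cone $\cC=\{h\in H:yh\ge0\}$ define
\[
E(h)=\frac{\pi^2}6\int_\Gamma\frac{\varrho_0}{\partial_zh}\,dx,\qquad J(h)=E(h)+\frac16\|h\|^2 .
\]
The function $E$ is convex and finite at $\varphi$. It is lower semicontinuous by the trace theorem and Fatou's lemma. So $J$ has a unique minimizer $v\in\cC$, which depends on $\rho$ only through $\rho|_\Gamma$. Put
\[
a=\partial_zv|_\Gamma,\qquad E_*=E(v)=\|v\|^2/3>0 .
\]
The last equality follows by comparing $v$ with its multiples. We will see that $a$ is continuous.

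\subsection{The quadratic law}
Our main theorem is the following.

\begin{thm}\label{main}
Let $\Theta$ have order $s$. There are $c,C>0$ such that
\[
\loss(t)=E_*t^{-1/3}\big(1+O(t^{-c})\big),\qquad \err(t)\le C\loss(t)^{1+c}.
\]
If $\min_\Gamma a>0$ and $z_0$ is small enough, then the following also hold.
\begin{enumerate}
\item For large $t$, the decision boundary $\{f=0\}$ in the collar is a graph $z=Z_t(x)$. The functions $t^{2/3}Z_t$ converge in $L^2(\Gamma)$ to the function $Z_*$ given in \eqref{Zstar}.
\item With $C_*=E_*^{-2}\int_\Gamma\varrho_0|Z_*|\,dx$,
\[
C_*\le\liminf_{t\to\infty}\frac{\err(t)}{\loss(t)^2}\le\limsup_{t\to\infty}\frac{\err(t)}{\loss(t)^2}<\infty .
\]
If $v$ has no zeros in $\overline D\setminus\Gamma$, the ratio converges to $C_*$.
\item Among densities with a given restriction to $\Gamma$, we have $C_*>0$ except for at most one choice of the function $\partial_z\rho|_\Gamma$.
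\end{enumerate}
\end{thm}

The second result removes the hypothesis on $a$.

\begin{thm}\label{slope}
Suppose that $s=(n+1)/2$ and $3\le n\le8$, or that $s=(n+3)/2$ and $2\le n\le4$. Then $\min_\Gamma a>0$ for every $D$, $\Gamma$ and $\rho$ as above.
\end{thm}

These theorems and Lemma \ref{dnn} give at once the following form of stability of accuracy.

\begin{cor}\label{stability}
Consider an infinitely wide DNN of any depth $l\ge2$. Suppose that all layers are trained and $3\le n\le8$, or that the last layer is trained and $2\le n\le4$. Then
\[
\acc(t)\ge1-C\loss(t_0)^2\qquad\text{for all }t\ge t_0\ge0 .
\]
Outside the exceptional case in Theorem \ref{main}(3), there is $t_1$ such that
\[
1-\acc(t)\le C\,(t_0/t)^{2/3}\,\big(1-\acc(t_0)\big)\qquad\text{for all }t\ge t_0\ge t_1 .
\]
\end{cor}

\subsection{Interpretation of the constant $C_*$}
The limiting displacement is
\begin{equation}\label{Zstar}
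Z_*=\frac{\Phi_*}{\varrho_0}+\frac{\pi^2\kappa}{3a^3}-\frac{\pi^2\varrho_1}{6\varrho_0a^2}.
\end{equation}
The functions $\kappa,\Phi_*\in L^2(\Gamma)$ are determined by $v$ through
\begin{equation}\label{kappa}
\kappa=\lim_{z\to0}\frac{v(\cdot,z)+v(\cdot,-z)}{2z^2},\qquad
\int_\Gamma\Phi_*\psi\,dx=\frac13\langle v,\psi(x)\chi(z)\rangle\quad\big(\psi\in C^\infty(\Gamma)\big).
\end{equation}
Here $\chi\in C_c^\infty(-z_0,z_0)$ equals $1$ on $[-z_0/2,z_0/2]$. The existence of $\kappa$ and $\Phi_*$ is part of the theorem. The first term in \eqref{Zstar} is the net force that the data must exert to hold the boundary in place. The second comes from the bending of $f$ across the layer. The third is the density gradient of the model example.

The next two statements are proved in Section \ref{appendix}. The first covers both the training set and the test set.

\begin{cor}\label{finite}
Assume $\min_\Gamma a>0$. Train with the empirical measure of $M$ independent samples from $\mu$. Let $M\to\infty$ and $t\to\infty$ with $t=o(M^{3/7})$. With probability tending to one, the training and test losses are $(1+o(1))\loss(t)$, and the training and test errors lie between $(C_*-o(1))\loss(t)^2$ and $C\loss(t)^2$.
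\end{cor}

\begin{prop}\label{weights}
Let $\Theta$ have order $s$. Multiply $\mu$ by different positive constants on the two classes. Then $\err(t)\asymp\loss(t)\asymp t^{-1/3}$.
\end{prop}

A doubling inequality passes to a reweighted measure after iteration, with different constants. So doubling cannot distinguish the linear law from the quadratic law.

\begin{remark}
The results concern two classes, noiseless labels and the kernel regime. The constants depend on $D,\Gamma,\rho,\Theta$ and $f(0)$. Training all layers in dimension $n=2$ is the critical case $s=3/2$, which we do not cover. For $n\ge9$ we do not know whether $a$ can vanish. For the kernels \eqref{ntk} it cannot if $D$, $\Gamma$ and $\rho|_\Gamma$ are rotation invariant, since $v$ is then radial and $E(v)<\infty$.
\end{remark}

\section{Previous results in this direction}

The theorems of \cite{BJS,S} apply to every algorithm that decreases the loss. In that generality the linear dependence in \eqref{markov} cannot be improved. The comparison inequalities of learning theory \cite{BJM} are also linear for noiseless labels. Some initial period must be excluded from a statement about accuracy alone: Gusev, Golikov and Yarotsky \cite{GGY} show that the accuracy of linear networks can rise and then collapse early in training.

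On a fixed finite separable set, late training is governed by the maximal margin \cite{Sou,CB}. Our data have no margin. For such data, Liu, Liu, Pehlevan and Gore \cite{Liu} derived the rate $\loss\asymp t^{-1/3}$ in a one-layer Gaussian model. They use an ansatz in which the student is aligned with the teacher, so that the error is zero. K\"uhn, Thelge and Rosenow \cite{KTR} analyzed the boundary layer of a one-layer Gaussian model with hard labels, and the layer energy $\pi^2/6+b^2/2$ appears there in averaged form. In their model the noise of stochastic gradient descent produces a power law for the error. Without noise, their error decays faster than any power. Theorem \ref{main} shows that for wide DNNs and general smooth data, gradient flow has a power law of its own, with exponent $2/3$.

The closest earlier result on the quadratic cancellation is due to Ji, Ahn, Awasthi, Kale and Karp \cite{Ji}, following \cite{FCG}. They consider half-spaces through the origin and densities with a Lipschitz condition. They bound the error of a near minimizer $w$ of the logistic loss by $O(|w|^{-2})$, plus terms for label noise and optimization. They also show that a discontinuous density can make the error much larger. In that setting the position of the boundary is described by one angle. We are not aware of an earlier bound better than \eqref{markov} in order for wide DNNs with curved boundaries, or of a formula such as \eqref{Zstar}.

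Section \ref{leading} is preparatory. It uses lower and upper energy bounds in the manner of $\Gamma$-convergence of gradient flows \cite{SS}, together with the classical device of differentiating along a boundary. We use standard facts about Sobolev spaces and pseudodifferential operators as presented in \cite{T}.

\section{Proof of main result: the leading order}\label{leading}

From now on $t$ is large and
\[
R=t^{1/3},\qquad u=f/R,\qquad b=f|_\Gamma,\qquad N=n-1,\qquad p=2s-1 .
\]
Thus $p>2$ and $p\ge N+1$. Fix $0<\beta<\min\{1/4,\,s-3/2\}$. The letters $c$ and $C$ denote small and large positive constants that do not depend on $t$ and may change from line to line. We write $|\cdot|_2$ and $|\cdot|_{H^m}$ for norms on $\Gamma$. When working on one fiber we omit the variable $x$.

\begin{lem}\label{apriori}
We have $\|f\|\ls R$, $L(f)\ls R^{-1}$, $\|f'\|\ls R^{-2}$ and $\int|\varphi|\,d|r|\ls R^{-2}$.
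\end{lem}

\begin{proof}
For fixed $h\in H$, convexity gives $\frac{d}{dt}\|f-h\|^2\le2L(h)-2L(f)$. Since the loss decreases,
\[
\|f(t)-h\|^2+2tL(f(t))\le\|f(0)-h\|^2+2tL(h).
\]
Take $h=R\varphi$, for which $L(h)\ls1/R$. This gives the first two bounds. By convexity, $\|f'\|^2=-\frac d{dt}L(f)$ is nonincreasing. Hence it is at most $2L(f(t/2))/t\ls R^{-4}$. Finally $\varphi r\ge0$, so $\int|\varphi|\,d|r|=\langle f',\varphi\rangle$.
\end{proof}

\begin{lem}\label{tangential}
Uniformly in $t$, the function $u$ is bounded in $C^{1,\beta}$ on the collar, $u|_\Gamma$ is bounded in $H^{s+1/2}(\Gamma)$, and $\partial_zu|_\Gamma$ is bounded in $H^{s-1/2}(\Gamma)$.
\end{lem}

\begin{proof}
Let $Y$ be a smooth vector field that has compact support in $D$ and is tangent to $\Gamma$. The density of $r$ is bounded and continuous in time, so $f$ is $C^1$ in time with values in $H^{2s}(D)$. Since $Y\mathbf 1_{\{y=1\}}=0$ as a distribution,
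\[
(Yf)'=-\Theta\big(\sigma'(f)(Yf)\,\mu\big)+\Theta\big((Y\rho/\rho)\,r\big)+[Y,\Theta]r .
\]
The scalar product of the first term with $Yf$ is nonpositive. The commutator is an operator of order $-2s$. So the other terms have norm $\ls\|r\|_{H^{-s}}\ls\|f'\|\ls R^{-2}$. Integration in time gives $\|Yf\|\ls R$.

Thus $u$ and its first derivatives in $x$ are bounded in $H^s$ near the collar. The trace theorem gives the two bounds on $\Gamma$. Let $(\xi,\zeta)$ be dual to $(x,z)$ in a chart. The H\"older bound follows from Fourier inversion and the Cauchy--Schwarz inequality, because
\[
\iint\langle\xi\rangle^{-2}\langle(\xi,\zeta)\rangle^{2+2\beta-2s}\,d\zeta\,d\xi<\infty
\]
when $s-\beta>\max\{3/2,n/2\}$.
\end{proof}

\begin{prop}\label{first}
We have
\[
\|u-v\|+|R\,L(f)-E_*|+\|R^2f'-v/3\|+R\err(t)\ls R^{-c}.
\]
Moreover $a\in H^{s-1/2}(\Gamma)\subset C(\Gamma)$, and $u=v+O(R^{-c})$ in $C^1$ on the collar.
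\end{prop}

\begin{proof}
Put $F_R(h)=RL(Rh)$ and $J_R=F_R+\|\cdot\|^2/6$. Let $\delta=R^{-\eps}$ and $z_1=\delta^{2/\beta}$. The constant $\eps>0$ will be small. In particular we require $R\delta z_1\ge2R^{1/2}$ for large $t$.

\emph{Step 1: upper bound.} If $h\in\cC$ and $J(h)$ is bounded, then
\begin{equation}\label{upper}
F_R(h+\delta\varphi)\le E(h)+C\delta .
\end{equation}
To see this, let $G(x)$ be the $C^{1,\beta}$ norm of $h$ on the fiber over $x$. The one-dimensional Sobolev inequality gives $|G|_2\ls\|h\|$. Everywhere $y(h+\delta\varphi)\ge\delta|\varphi|$. So the region $|\varphi|>z_1$ contributes at most $Re^{-R\delta z_1}$ to $F_R$. The fibers with $G>1/\delta$ have measure $O(\delta^2)$, and each contributes $O(1/\delta)$. On the remaining set we have $y(h+\delta\varphi)\ge|z|\,\partial_zh(x,0)$ and $\varrho\le(1+C\delta)\varrho_0$. Since $\int_\R\ell(|m|)\,dm=\pi^2/6$, we obtain \eqref{upper}.

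\emph{Step 2: lower bound.} Since $\ell(m)\ge m_-$, Lemma \ref{apriori} gives $\int(yu)_-\,d\mu\ls R^{-2}$. The function $u$ is uniformly H\"older on $\overline D$, and both classes have smooth boundary. Hence $(yu)_-\ls R^{-c}$ everywhere, and $|u|\ls R^{-c}$ on $\Gamma$. Interpolation with Lemma \ref{tangential} gives $|u|_{H^{s+1/4}}\ls R^{-c}$.

Subtract from $u$ an extension of its trace. We obtain a function $u_0$ that vanishes on $\Gamma$, with $u-u_0=O(R^{-c})$ in $H^{s+3/4}(D)\subset H\cap C^{1,\beta}$. The quotient $u_0/\varphi$ is bounded in $C^\beta$ on the collar, and it is at least $-CR^{-c}/|\varphi|$ everywhere. Therefore $u_0/\varphi\ge-CR^{-c}$, with a smaller $c$. These exponents do not depend on $\eps$. We choose $\eps$ so small that all these errors are at most $\delta^2$.

It follows that $\tilde u=u_0+\delta\varphi$ lies in $\cC$, that $\|\tilde u-u\|\ls\delta$, and that $\tilde a=\partial_z\tilde u|_\Gamma\ge\delta/2$. Also
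\begin{equation}\label{atilde}
\partial_zu=\tilde a-\delta+O(\delta^2)\qquad(|z|\le z_1).
\end{equation}
In particular $\pm f(\pm z)\le\pm b+R\tilde az$ for $0<z\le z_1$. Hence
\[
F_R(u)\ge(1-C\delta)\int_\Gamma\frac{\varrho_0}{\tilde a}\,I_{\sqrt R}(b)\,dx,\qquad
I_\Lambda(b)=\int_0^\Lambda\big(\ell(m+b)+\ell(m-b)\big)\,dm .
\]
The function $I_\Lambda$ is even and convex. The identity $\ell(-b)-\ell(b)=b$ gives $I_\infty(b)=\pi^2/6+b^2/2$. So $I_\Lambda(b)\ge\pi^2/6+\frac12\min\{b^2,1\}-Ce^{-\Lambda}$. Since $F_R(u)\ls1$, we conclude that $E(\tilde u)\ls1$ and
\begin{equation}\label{lower}
J_R(u)\ge J(\tilde u)+\Delta-C\delta\ge J(v)+\Delta-C\delta,\qquad
\Delta=\int_\Gamma\frac{\varrho_0}{2\tilde a}\min\{b^2,1\}\,dx .
\end{equation}

\emph{Step 3: convergence.} In the time $\tau=\log t$ the flow reads $u_\tau=R^2f'-u/3=-\nabla J_R(u)$. Put $v_\delta=v+\delta\varphi$. Strong convexity, \eqref{upper} and \eqref{lower} give
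\[
\frac12\frac d{d\tau}\|u-v_\delta\|^2\le J_R(v_\delta)-J_R(u)-\frac16\|u-v_\delta\|^2+C\delta\le-\frac16\|u-v_\delta\|^2+C\delta .
\]
As $\delta=e^{-\eps\tau/3}$ and $\eps<1$, we get $\|u-v\|^2\ls\delta$. By convexity,
\[
J_R(u)\le J_R(v_\delta)+\|u_\tau\|\,\|u-v_\delta\|\le J(v)+C\delta^{1/2}.
\]
With \eqref{lower} this yields $\Delta+|F_R(u)-E_*|\ls\delta^{1/2}$. The last assertion of the proposition follows from Lemma \ref{tangential} and interpolation.

\emph{Step 4: the velocity.} Put $\eta=\delta^{1/4}$. Since $\|f'\|^2$ is nonincreasing, it is at most the mean rate of decrease of the loss on $[(1-\eta)t,t]$. Step 3 therefore gives $\|R^2f'\|^2\le E_*/3+C\eta$. For $h=(1+\eta)v+\delta\varphi$, convexity and \eqref{upper} give
\[
\langle R^2f',h-u\rangle\ge F_R(u)-F_R(h)\ge\eta E_*-C\eta^2 .
\]
Since $h-u=\eta v+O(\eta^2)$, this means that $\langle R^2f',v\rangle\ge E_*-C\eta$. Expanding the square and using $\|v\|^2=3E_*$, we get $\|R^2f'-v/3\|^2\ls\eta$.

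\emph{Step 5: the error.} Now put $\eta=\delta^{1/8}$. On the misclassified set $|r|\ge\mu/2$. By Lemma \ref{apriori}, the part of this set where $|\varphi|>1/(\eta R)$ has mass $O(\eta/R)$. It remains to consider $|z|\le1/(\eta R)\le z_1$. The fibers with $\tilde a<\eta^2$ or $|b|>\eta$ have measure $O(\eta^2)$, because $E(\tilde u)\ls1$ and $\Delta\ls\eta^4$. They contribute $O(\eta/R)$. On each other fiber, \eqref{atilde} bounds the misclassified length by $2\eta/(R\tilde a)$. The integral of this bound over $\Gamma$ is $O(\eta/R)$.
\end{proof}

This proves the first assertion of Theorem \ref{main}.

\section{Proof of main result: the position of the decision boundary}

\subsection{The kernel near the boundary}
In the collar we identify measures with their densities with respect to $dx\,dz$. For a function $\psi$ on $\Gamma$, put
\[
T(z,z')\psi=\Theta(\psi\otimes\delta_{z'})(\cdot,z),\qquad S=T(0,0).
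\]
In a chart, let $k(x,z,\xi,\zeta)$ be the full symbol of $\Theta$. Because the coordinates are normal, its principal part is a positive function of $(x,z)$ times $(|\xi|_{x,z}^2+\zeta^2)^{-s}$. Write $k=k_e+k_o$ for the even and odd parts in $\zeta$. Then
\begin{equation}\label{parity}
k_o\ \text{is a symbol of order}\ -2s-1 .
\end{equation}
Up to a kernel that is smooth in all variables, $T(z,z')$ is the operator on $\Gamma$ with symbol
\begin{equation}\label{symbol}
\frac1{2\pi}\int_\R e^{i(z-z')\zeta}\,k(x,z,\xi,\zeta)\,d\zeta .
\end{equation}

\begin{lem}\label{layer}
The following hold for $0<z,|z'|\le z_0$.
\begin{enumerate}
\item[(a)] $S$ is positive and self-adjoint on $L^2(\Gamma)$. It is an isomorphism $L^2(\Gamma)\to H^p(\Gamma)$.
\item[(b)] $\|T(0,z')-S\|_{L^2\to H^{p-1}}\ls|z'|$.
\item[(c)] The operators $\cN(z)=z^{-1}S^{-1}\big(T(0,z)-T(0,-z)\big)$ are uniformly bounded on $L^2$. There is a bounded operator $\cN(0)$ with $\|\cN(z)-\cN(0)\|_{H^\beta\to L^2}\ls z^\beta$.
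\item[(d)] Let $V(z,z')=\big(T(z,z')+T(-z,z')-2T(0,z')\big)/(2z^2)$. In the norm of $C^\beta$ functions of $z$ with values in the bounded operators on $L^2$,
\[
\|V(\cdot,z')\|\ls1,\qquad\|V(\cdot,z')-V(\cdot,-z')\|\ls|z'| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Smooth kernels satisfy all the bounds by Taylor's formula, so we estimate the symbols \eqref{symbol}. We use $\int\langle(\xi,\zeta)\rangle^{-m}d\zeta\ls\langle\xi\rangle^{1-m}$ for $m>1$. Derivatives in $x$ and $\xi$ fall only on $k$ and are estimated in the same way.

(a) The operator $S$ is elliptic of order $-p$. It is self-adjoint, positive and injective by Definition \ref{kernel}, and hence invertible.

(b) This follows from $|e^{-iz'\zeta}-1|\le|z'\zeta|$.

(c) The symbol of $\big(T(0,z)-T(0,-z)\big)/z$ is $-\frac i\pi\int z^{-1}\sin(z\zeta)\,k_o(x,0,\xi,\zeta)\,d\zeta$. By \eqref{parity} it has order $-p$, uniformly in $z$. The second claim follows from $|z^{-1}\sin(z\zeta)-\zeta|\ls z^\beta|\zeta|^{1+\beta}$.

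(d) The second difference quotient of $e^{iz\zeta}k$ in $z$ has $C^\beta$ norm $\ls\langle(\xi,\zeta)\rangle^{2+\beta-2s}$. This gives the first bound, because $2s-2-\beta>1$. For the second bound, $e^{-iz'\zeta}$ is replaced by $-2i\sin(z'\zeta)$. So only the part of the quotient that is odd in $\zeta$ contributes. That part is
\[
\frac{\cos(z\zeta)\big(k_o(z)+k_o(-z)\big)-2k_o(0)}{2z^2}+i\,\frac{\sin(z\zeta)}z\cdot\frac{k_e(z)-k_e(-z)}{2z}.
\]
By \eqref{parity}, its $C^\beta$ norm is $\ls\langle(\xi,\zeta)\rangle^{1+\beta-2s}$. Now use $|\sin(z'\zeta)|\le|z'\zeta|$.
\end{proof}

\subsection{The force on a fiber}
For the rest of this section assume that $\min_\Gamma a>0$. By Lemma \ref{tangential} and Proposition \ref{first},
\begin{equation}\label{C1}
\partial_zf=R\big(a+O(R^{-c}+|z|^\beta)\big),\qquad|b|\ls R^{1-c}.
\end{equation}
Decrease $z_0$ and choose $t_1\ge e^3$ so that, for $t\ge t_1$, we have $\partial_zf\asymp R$ in the collar and $f$ has exactly one zero $Z_t$ on each fiber. Then
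\begin{equation}\label{zero}
Z_t=-\frac b{Ra}\big(1+O(R^{-c})\big).
\end{equation}
The density $r(z)=\varrho\,(\mathbf 1_{\{z>0\}}-\sigma(f))$ satisfies
\begin{equation}\label{rbound}
|r(z)|\ls e^{-cR|z|}+\mathbf 1_{\{R|z|\le C|b|\}} .
\end{equation}
Define the force on a fiber by $\Phi=\int_{-z_0}^{z_0}r(z)\,dz$. Outside an interval $|z|\ls R^{-c}$ the integrand is smaller than any power of $1/R$. Inside this interval substitute $m=f(z)$. The function $\mathbf 1_{\{m>b\}}-\sigma(m)$ has integral $-b$ and $L^1$ norm $O(1+|b|)$. So for some fixed $c_1\in(0,\beta]$,
\begin{equation}\label{crude}
\Phi=-\frac{\varrho_0b}{Ra}+O\big(R^{-1-c_1}(1+|b|)\big).
\end{equation}

\begin{lem}\label{sup}
We have $\max_\Gamma|b|/R\ls\eps_R:=R^{-3/(p+1)}$.
\end{lem}

\begin{proof}
Let $\eta=\max_\Gamma|u|\ls R^{-c}$. Since $p>2$, we may assume that $\eta\ge1/R$. The trace of $u$ is bounded in $H^{s+1/2}(\Gamma)\subset C^{1,1/2}(\Gamma)$, and its gradient vanishes at a maximum of $|u|$. So on a ball in $\Gamma$ of radius $d=c\eta^{2/3}$, the function $u$ has constant sign and $|u|\ge\eta/2$. By \eqref{crude}, $\Phi$ has constant sign and $|\Phi|\gtrsim\eta$ on this ball.

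Let $h=\psi(x)\chi(z/d)$, where $\psi\ge0$ is a bump function at scale $d$ supported in the ball. We have $\eta\ll d$ and $Rd\gtrsim R^{1/3}$. By \eqref{rbound}, $r$ is therefore negligible where $\chi(z/d)\ne1$. Hence
\[
\eta\,d^N\ls\Big|\int h\,dr\Big|=|\langle f',h\rangle|\ls R^{-2}d^{\,n/2-s}=R^{-2}d^{(N-p)/2}.
\]
This says that $\eta^{1+(N+p)/3}\ls R^{-2}$. The lemma follows because $N\le p-1$.
\end{proof}

For $0<z\le z_0$ define
\[
r_+(z)=r(z)+r(-z),\qquad r_-(z)=\frac{r(z)-r(-z)}2,\qquad q(z)=\frac{f(z)+f(-z)-2b}{2z^2}.
\]
Let $\omega(z)=e^{-cRz}+(1+Rz)^{-1}\mathbf 1_{\{z\le C\eps_R\}}$. Then
\begin{equation}\label{omega}
\int_0^{z_0}\omega\,dz\ls\frac{\log R}R,\qquad\int_0^{z_0}z\,\omega\,dz\ls\frac{\eps_R}R .
\end{equation}

\begin{lem}\label{fiber}
On every fiber,
\begin{align}
|r_+|&\ls(z+z^2|q|)e^{-cRz}+|b|\,\omega,\label{rplus}\\
|r_--\varrho_0\sigma(-Raz)|&\ls R^{-c}e^{-cRz}+|b|\,\omega,\label{rminus}
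\end{align}
and
\begin{equation}\label{force}
\begin{split}
\Phi={}&-\frac{\varrho_0b}{Ra}+\frac{\pi^2\varrho_1}{6R^2a^2}-2\varrho_0\int_0^{z_0}\sigma'(Raz)\,z^2q\,dz\\
&+R^{-c}\,O\Big(\frac{|b|}R+\frac1{R^2}+\int_0^{z_0}z^2|q|e^{-cRz}\,dz\Big).
\end{split}
\end{equation}
\end{lem}

\begin{proof}
If $|b|>1$, then \eqref{rbound} and Lemma \ref{sup} give $|r(\pm z)|\ls|b|\omega$. This proves \eqref{rplus} and \eqref{rminus} in that case.

Suppose that $|b|\le1$. Write $f(\pm z)=f_e\pm f_o$, so that $f_e=b+z^2q$. Then $r(\pm z)=\pm\varrho(\pm z)\,\sigma(-f_o\mp f_e)$, and
\[
r_+=\big(\varrho(z)-\varrho(-z)\big)\sigma(-f_o-f_e)-\varrho(-z)\big(\sigma(-f_o+f_e)-\sigma(-f_o-f_e)\big).
\]
Both numbers $f_o\pm f_e$ are at least $cRz-1$. By \eqref{C1}, both differ from $Raz$ by $O\big(|b|+Rz(R^{-c}+z^\beta)\big)$. The function $\sigma(-m)$ and its first two derivatives are $O(e^{-m})$. The mean value theorem gives \eqref{rminus} and
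\[
r_+=2z\varrho_1\sigma(-Raz)-2\varrho_0\sigma'(Raz)f_e+O\big((R^{-c}+|b|)(z+|f_e|)e^{-cRz}\big).
\]
This implies \eqref{rplus}.

If $|b|\le R^{-c_1/2}$, we integrate the last formula in $z$. Since $\int_0^\infty m\,\sigma(-m)\,dm=\pi^2/12$, we get \eqref{force}. If $|b|>R^{-c_1/2}$, we use \eqref{crude} instead. Lemma \ref{tangential} gives $z^2|q|\ls Rz^{1+\beta}$. So the second and third terms of \eqref{force} are $O(R^{-1-c_1})$. These terms and the error in \eqref{crude} are all $O(R^{-c_1/2}|b|/R)$, and \eqref{force} follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The quantities $b$ and $q$ drive each other, so we estimate them together. Put
\[
B(t)=\sup_{[t_1,t]}R|b|_2,\qquad Q(t)=1+\sup_{[t_1,t]}\ \sup_{0<z\le z_0}\frac{|q(z)|_2}R .
\]
Both are finite. For $Q$ this follows from Lemma \ref{layer}(d), since $r$ is bounded and $f(0)$ is smooth.

Let $r^{\rm far}$ be the part of $r$ outside the collar. By \eqref{rbound}, it differs from $(1-\chi)r$ by an exponentially small amount. By Proposition \ref{first}, $R^2r$ converges in $H^{-s}$ with error $O(R^{-c})$. The kernel $\Theta$ is smooth off the diagonal. So there is a smooth function $w$ such that
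\begin{equation}\label{far}
R^2\Theta r^{\rm far}=w+O(R^{-c})\quad\text{in }C^j(\{|z|\le z_0/4\})\text{ for every }j .
\end{equation}

\emph{Step 1: an equation for $b$.} Put $\theta=\frac32R^2$, so that $d/d\theta=R\,d/dt$. Define $\mathcal M\psi=S(\varrho_0\psi/a)$. Restrict \eqref{flow} to $\Gamma$ and group the contributions of $z$ and $-z$. This gives
\begin{equation}\label{beq}
\frac{db}{d\theta}=-\mathcal Mb+R^{-1}(Sg+h),
\end{equation}
where
\begin{align*}
g&=R^2\Big(\Phi+\frac{\varrho_0b}{Ra}\Big)+R^2\int_0^{z_0}z\,\cN(z)r_-\,dz+R^2S^{-1}\big(\Theta r^{\rm far}|_\Gamma\big),\\
h&=R^2\int_0^{z_0}\Big(\frac{T(0,z)+T(0,-z)}2-S\Big)r_+\,dz .
\end{align*}
Since $a\in H^1(\Gamma)$ is bounded below, $|\sigma(-Raz)|_{H^1}\ls e^{-cRz}$. Lemmas \ref{layer} and \ref{fiber}, together with \eqref{omega} and \eqref{far}, now give
\begin{gather}
g=g_0-2\varrho_0R^2\int_0^{z_0}\sigma'(Raz)\,z^2q\,dz+O_{L^2}\big(R^{-c}(B+Q)\big),\label{g}\\
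|h|_{H^{p-1}}\ls\eps_R(B+Q).\label{h}
\end{gather}
Here
\[
g_0=\frac{\pi^2\varrho_1}{6a^2}+\cN(0)\frac{\pi^2\varrho_0}{12a^2}+S^{-1}(w|_\Gamma)\in L^2(\Gamma)
\]
does not depend on time. In particular $|g|_2\ls Q+R^{-c}B$.

\emph{Step 2: $B$ is controlled by $Q$.} The operator $\mathcal M$ is compact, positive, injective and self-adjoint on $L^2(\varrho_0a^{-1}dx)$. By Lemma \ref{layer}(a), each $\psi\in H^p$ equals $\mathcal M\psi_1$ with $|\psi_1|_2\ls|\psi|_{H^p}$. The spectral theorem and interpolation give
\[
\|e^{-\theta\mathcal M}\|_{H^p\to L^2}\ls(1+\theta)^{-1},\qquad
\|e^{-\theta\mathcal M}\|_{H^{p-1}\to L^2}\ls(1+\theta)^{-1+1/p}.
\]
Let $\theta_1$ be the value of $\theta$ at $t_1$. For $0\le j<1/2$ we have the elementary bounds
\begin{equation}\label{conv}
\theta^{1/2}\int_{\theta_1}^\theta\frac{\tau^{-1/2-j}\,d\tau}{1+\theta-\tau}\ls\theta^{-j}\log\theta,\qquad
\theta^{1/2}\int_{\theta_1}^\theta\frac{\tau^{-1/2-j}\,d\tau}{(1+\theta-\tau)^{1-1/p}}\ls\theta^{1/p-j}.
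\end{equation}
Apply Duhamel's formula to \eqref{beq}. The initial value $b(t_1)$ lies in $H^p$, so it contributes $O(1/R)$ to $Rb$. For the term $h$ we use \eqref{h} and the second bound in \eqref{conv}, with $j=3/(2p+2)$. This number lies in $(1/p,1/2)$ because $p>2$. We obtain
\begin{equation}\label{duhamel}
Rb=\int_{\theta_1}^\theta\Big(\frac\theta\tau\Big)^{1/2}e^{-(\theta-\tau)\mathcal M}Sg(\tau)\,d\tau+O_{L^2}\big(R^{-c}(B+Q)\big).
\end{equation}
The first bound in \eqref{conv} now gives $R|b|_2\ls Q\log R+R^{-c}B$. Take the supremum over time. The last term can be absorbed for large $t$, and $B$ is bounded on bounded intervals. Hence
\begin{equation}\label{BQ}
B\ls Q\log R .
\end{equation}

\emph{Step 3: a bound on $Q$.} Let $\|\cdot\|_\beta$ be the norm of $C^\beta((0,z_0/4];L^2(\Gamma))$. The time derivative $q'$ is $\int V(\cdot,z')r(z')\,dz'$ plus a term controlled by \eqref{far}. Lemmas \ref{layer}(d) and \ref{fiber} give
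\[
\|q'\|_\beta\ls\int_0^{z_0}\big(|r_+|_2+z|r_-|_2\big)\,dz+R^{-2}\ls R^{-2}(Q+B\log R).
\]
Integrate in time and use \eqref{BQ}. This gives $\|q/R\|_\beta\ls Q\log^2R$. We also have the trivial bound $|q(z)|\ls R/z$. Apply these two bounds at all times up to $t$. For any $z_2\le z_0/4$ we get
\[
Q\ls z_2^{-1}+z_2^\beta\,Q\log^2R .
\]
Choose $z_2^\beta$ to be a small multiple of $\log^{-2}R$. We conclude that
\begin{equation}\label{polylog}
B+Q+\|q/R\|_\beta\ls(\log R)^C .
\end{equation}

\emph{Step 4: convergence of $q$.} Put $q_v(z)=(v(z)+v(-z))/(2z^2)$. Proposition \ref{first} gives $|q/R-q_v|\ls R^{-2c_2}/z$ for some fixed $c_2\in(0,1)$. Let $\kappa_t$ be the value of $q/R$ at time $t$ and at $z=R^{-c_2}$. By \eqref{polylog},
\[
|q(z)/R-\kappa_t|_2\ls R^{-c}\qquad(0<z\le R^{-c_2}).
\]
For $t\le t'\le2t$, compare the functions $q/R$ at times $t$ and $t'$ with $q_v$ at $z=R(t')^{-c_2}$. This gives $|\kappa_t-\kappa_{t'}|_2\ls R^{-c}$. Summing over dyadic times, we get $\kappa_t=\kappa+O(R^{-c})$ for some $\kappa\in L^2(\Gamma)$. Since $\kappa_t-q_v(R^{-c_2})\to0$, the function $\kappa$ is the limit in \eqref{kappa}.

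We have $2\int_0^\infty m^2\sigma'(m)\,dm=\pi^2/3$, and the range $z>R^{-c_2}$ is negligible. Hence
\begin{equation}\label{qlimit}
2R^2\int_0^{z_0}\sigma'(Raz)\,z^2q\,dz=\frac{\pi^2\kappa}{3a^3}+O_{L^2}(R^{-c}).
\end{equation}

\emph{Step 5: convergence of $b$.} By \eqref{g}, \eqref{polylog} and \eqref{qlimit}, we have $g=g_\infty+O_{L^2}(R^{-c})$ for a fixed $g_\infty\in L^2(\Gamma)$. By \eqref{conv}, replacing $g$ by $g_\infty$ in \eqref{duhamel} makes an error $o(1)$. Write $Sg_\infty=\mathcal Mb_*$, where $b_*=ag_\infty/\varrho_0$. The numbers
\[
\int_{\theta_1}^\theta(\theta/\tau)^{1/2}\,m\,e^{-(\theta-\tau)m}\,d\tau
\]
are bounded uniformly in $m>0$ and $\theta$. For each $m$ they tend to $1$ as $\theta\to\infty$. Expanding $b_*$ in eigenfunctions of $\mathcal M$, we obtain $Rb\to b_*$ in $L^2(\Gamma)$. By \eqref{zero}, $R^2Z_t\to Z_*:=-b_*/a$.

Now \eqref{force} and \eqref{qlimit} show that $R^2\Phi$ converges in $L^2(\Gamma)$ to
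\[
\Phi_*=\varrho_0Z_*+\frac{\pi^2\varrho_1}{6a^2}-\frac{\pi^2\varrho_0\kappa}{3a^3}.
\]
For smooth $\psi$, Proposition \ref{first} gives $\int_\Gamma\Phi_*\psi\,dx=\lim\langle R^2f',\psi\chi\rangle=\langle v,\psi\chi\rangle/3$. This proves (1), with \eqref{Zstar} and \eqref{kappa}.

\emph{Step 6: the error.} The misclassified mass in the collar is
\[
\int_\Gamma\Big|\int_0^{Z_t}\varrho\,dz\Big|\,dx=R^{-2}\Big(\int_\Gamma\varrho_0|Z_*|\,dx+o(1)\Big).
\]
Outside the collar it is $O(R^{-2})$ by Lemma \ref{apriori}. If $v$ has no zeros off $\Gamma$, it vanishes there for large $t$, because $u\to v$ uniformly. Since $\loss(t)\sim E_*/R$, this proves (2).

Finally, $\varrho_0$, $a$, $\kappa$ and $\Phi_*$ depend on $\rho$ only through $\rho|_\Gamma$. So by \eqref{Zstar}, the equation $Z_*=0$ determines $\varrho_1$, and hence $\partial_z\rho|_\Gamma$. This proves (3).\qed

\section{Main result 2: the slope does not vanish}

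In this section we prove Theorem \ref{slope}. Since $E(v)<\infty$, we have $a>0$ almost everywhere. Put $d\nu=\frac{\pi^2}2\varrho_0a^{-2}\,dx$. Let $\eps\downarrow0$ in the inequality $J(v+\eps h)\ge J(v)$. Monotone convergence gives
\begin{equation}\label{VI}
\langle v,h\rangle\ge\int_\Gamma\partial_zh\,d\nu\qquad(h\in\cC).
\end{equation}
The choice $h=\varphi$ shows that $\nu$ is a finite measure.

Suppose first that $s=(n+3)/2$ and $N\le3$. Then $a\in H^{s-1/2}(\Gamma)\subset C^{1,1/2}(\Gamma)$ and $a\ge0$. If $a(x_0)=0$, then $a^{-2}\gtrsim|x-x_0|^{-3}$. This is not integrable on $\Gamma$, so $a$ has no zeros.

Now let $s=(n+1)/2$ and $2\le N\le7$. Here the regularity of $a$ is not enough, and we use a minimum principle. Choose
\[
\alpha=\tfrac12\quad(N=2),\qquad\alpha=1\quad(N=3),\qquad\alpha=2\quad(4\le N\le7).
\]
In every case
\begin{equation}\label{alpha}
1+\alpha<N\le1+3\alpha .
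\end{equation}
Let $A=(-\Delta_\Gamma)^{\alpha/2}$, where $\Delta_\Gamma$ is the Laplacian of the metric induced by $\mathfrak g$. This is a classical pseudodifferential operator with principal symbol $|\xi|^\alpha$ \cite{See}.

\begin{lem}\label{super}
Let $U(x)=\int_\Gamma|x-x'|^{-1-\alpha}\,d\nu(x')$. For every smooth $\psi\ge0$ on $\Gamma$,
\[
\int_\Gamma a\,A\psi\,dx+C\int_\Gamma\psi\,dx\ge c\int_\Gamma U\psi\,dx .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a test function.} Put $K(z)=\partial_{z'}T(z,z')|_{z'=0}$. For smooth $\psi$ define
\[
W_\psi=\Theta\big(-\psi\otimes\delta_0'-(S^{-1}K(0)\psi)\otimes\delta_0\big).
\]
This function lies in $H$ because $s>3/2$, and it vanishes on $\Gamma$. Since $v$ also vanishes on $\Gamma$, we have $\langle v,W_\psi\rangle=\int_\Gamma a\psi\,dx$. In the collar, $W_\psi(\cdot,z)=zG(z)\psi$ with
\[
G(z)=z^{-1}\big(K(z)-T(z,0)S^{-1}K(0)\big).
\]
We claim that the integral kernel of $G(z)A$ is at least
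\begin{equation}\label{positive}
c\,(|x-x'|+|z|)^{-1-\alpha}-C .
\end{equation}

\emph{Step 2: the symbol of $G(z)$.} Let $\cP^m$ be the class of families of operators on $\Gamma$ whose symbols $e_z$ satisfy
\[
|\partial_x^{\mathbf i}\partial_\xi^{\mathbf j}e_z|\ls\langle\xi\rangle^{m-|\mathbf j|}(1+|z|\langle\xi\rangle)^{-l}\qquad\text{for all }\mathbf i,\mathbf j,l .
\]
Equivalently, $|z|^le_z$ is a bounded family of symbols of order $m-l$ for each $l\ge0$. So the usual composition rule holds in these classes. Integration by parts in $\zeta$ shows that $\int e^{\pm iz\zeta}k_1\,d\zeta$ defines a family in $\cP^{m+1}$ whenever $k_1$ is a symbol of order $m<-1$. Recall that now $2s=N+2$.

Write $K=K_e+K_o$. In each chart of a partition of unity, $K_e(z)$ has the symbol $\frac1{2\pi}\int\zeta\sin(z\zeta)\,k_e\,d\zeta$. The term $K_o$ contains the contribution of $k_o$ and the smooth remainders. Then $K_e(0)=0$. By \eqref{parity}, the family
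\[
K_o(z)-T(z,0)S^{-1}K_o(0)
\]
lies in $\cP^{-N-1}$. It vanishes at $z=0$, and its derivative in $z$ is a bounded family of order $-N$. Its quotient by $z$ therefore lies in $\cP^{-N}$. Here we use the mean value theorem when $|z|\langle\xi\rangle\le1$, and the decay when $|z|\langle\xi\rangle>1$.

Next we replace $k_e$ by its principal part at $z=0$, for $|\xi|\ge1$. The difference is $z$ times a symbol of order $-2s$, plus a symbol of order $-2s-1$. By the same reasoning, this changes $K_e(z)/z$ by an element of $\cP^{-N}$. One integration by parts gives
\[
\frac1z\int\zeta\sin(z\zeta)\,(|\xi|^2+\zeta^2)^{-s}\,d\zeta=\frac1N\,|\xi|^{1-N}\,\Psi(z|\xi|),\qquad
\Psi(m)=\int\frac{\cos(m\zeta)}{(1+\zeta^2)^{N/2}}\,d\zeta .
\]
Thus, modulo $\cP^{\alpha-N}$, the symbol of $G(z)A$ is a positive smooth function of $x$ times $|\xi|^{1+\alpha-N}\Psi(z|\xi|)$, cut off near $\xi=0$.

\emph{Step 3: positivity.} The function $(1+\zeta^2)^{-N/2}$ is integrable and is a positive mixture of Gaussians. So $\Psi(z|\xi|)$ is a positive mixture of Gaussians in $\xi$. It is therefore the Fourier transform of $|z|^{-N}P(\cdot/|z|)$ for some positive $P\in L^1(\R^N)$. By \eqref{alpha}, $|\xi|^{1+\alpha-N}$ is the Fourier transform of a positive multiple of $|x|^{-1-\alpha}$. The convolution of these two functions is at least $c(|x|+|z|)^{-1-\alpha}$. The cutoff near $\xi=0$ changes it by a bounded function.

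The kernel of a family in $\cP^{\alpha-N}$ is $O(|x-x'|^{-\alpha})$, by the standard bound for operators of order $\alpha-N$. It is also $O(|z|^{-\alpha})$, by direct integration of the symbol. Hence it is $O((|x-x'|+|z|)^{-\alpha})$. This is of lower order than the main term, and \eqref{positive} follows.

\emph{Step 4: conclusion.} Let $\psi\ge0$. Outside the collar we have $|W_{A\psi}|\ls\int\psi\,dx$, since $\Theta$ is smooth off the diagonal. By \eqref{positive}, the function $h=W_{A\psi}+C\varphi\int\psi\,dx$ lies in $\cC$ when $C$ is large. Letting $z\to0$ in \eqref{positive}, we also get
\[
\partial_zh(x,0)\ge c\int_\Gamma|x-x'|^{-1-\alpha}\psi(x')\,dx' .
\]
Substituting $h$ in \eqref{VI} proves the lemma.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{slope}]
Suppose that $a(x_0)=0$. Let $P_\theta$ be the kernel of $e^{-\theta A}$ with one variable fixed at $x_0$. It is the heat kernel if $\alpha=2$, and is obtained from the heat kernel by subordination if $\alpha<2$. So $P_\theta$ is a smooth probability density that concentrates at $x_0$ as $\theta\to0$. Let $\mathbb B_\eta\subset\Gamma$ be the ball of small radius $\eta$ about $x_0$. The short-time lower bound for the heat kernel gives $P_{\eta^\alpha}\gtrsim\eta^{-N}$ on $\mathbb B_\eta$.

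Apply Lemma \ref{super} to $\psi=\int_{\theta_0}^\theta P_\tau\,d\tau$, for which $A\psi=P_{\theta_0}-P_\theta$. Let $\theta_0\to0$. Since $a$ is continuous and $a(x_0)=0$,
\[
\int_\Gamma aP_\theta\,dx+c\int_0^\theta\!\!\int_\Gamma UP_\tau\,dx\,d\tau\le C\theta .
\]
Both terms are nonnegative. The first shows that the mean of $a$ over $\mathbb B_\eta$ is $O(\eta^\alpha)$. By Jensen's inequality,
\[
\nu(\mathbb B_\eta)\gtrsim\eta^{N-2\alpha}.
\]
Since $U$ is lower semicontinuous, the second term shows that $U(x_0)<\infty$. Hence $\nu(\mathbb B_\eta)=o(\eta^{1+\alpha})$. The two estimates force $N>1+3\alpha$, which contradicts \eqref{alpha}.
\end{proof}

\section{Appendix A}\label{appendix}

\subsection{Proof of Lemma \ref{dnn}}
For ReLU on the sphere, the leading singularities below are known \cite{BB,CX}. We include the argument in the form that we need.

The map $\vartheta_l\mapsto\vartheta_{l+1}$ in \eqref{ntk} sends $(0,\pi)$ into itself. It is smooth on $[0,\pi)$, with $\vartheta_{l+1}=\vartheta_l-\gamma\vartheta_l^2/3+O(\vartheta_l^3)$. So both kernels are smooth functions of $|\tilde x||\tilde x'|$ and $\vartheta_1\in[0,\pi)$. The angle $\vartheta_1$ is the distance function of a smooth metric on $\R^n$, namely that of an open hemisphere, and $\vartheta_1^2$ is smooth. Separating the even and odd parts in $\vartheta_1$, we obtain
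\[
\Theta_l=A_1-\vartheta_1B_1,\qquad1+\Sigma_l=A_2+\vartheta_1^3B_2,
\]
where $A_i$ and $B_i$ are smooth. On the diagonal,
\[
B_1=\gamma\sum_{j<l}\Theta_j>0,\qquad B_2=(l-1)\gamma|\tilde x|^2/3>0 .
\]
Away from the origin, the Fourier transforms of $-|x|$ and $|x|^3$ are positive multiples of $|\xi|^{-n-1}$ and $|\xi|^{-n-3}$. This gives property (1) of Definition \ref{kernel}, after a conformal change of the metric.

By \eqref{ntk}, $\cos\vartheta_2$ is a power series in $\cos\vartheta_1$ with nonnegative coefficients, and all its even coefficients are positive. By composition the same holds for $\cos\vartheta_l$. By the Schur product theorem, both kernels dominate $\Sigma_l$ in the positive semidefinite order. So they dominate a positive multiple of $h\otimes h$, where $h=|\tilde x|P(\tilde x/|\tilde x|)$ and $P$ is any monomial of even degree.

Suppose that $m(\Theta m)=0$. Mollifying $m$, we find that $m(h)=0$ for all these $h$. Even polynomials are dense in the even smooth functions on the sphere. Also, $\overline D$ corresponds to a compact subset of an open hemisphere. Hence $m=0$, which is property (2).\qed

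\subsection{Proof of Corollary \ref{finite}}
Let $\hat L$ be the empirical loss and $\hat f$ its gradient flow in $H$, with $\hat f(0)=f(0)$. Since $\hat L$ is convex,
\[
\frac d{dt}\|\hat f-f\|\le\|\nabla\hat L(f)-\nabla L(f)\| .
\]
The function $f$ is deterministic, and $\ell'^2\le|\ell'|\le\ell$. So the right side has second moment $\ls\loss(t)/M$. Integration in time gives
\[
\mathbb E\|\hat f-f\|\ls t^{5/6}M^{-1/2}=o(1/R).
\]
Thus $\sup|\hat f-f|\le\eps/R$ with probability tending to one, for some deterministic $\eps\to0$.

On this event, the set misclassified by $\hat f$ lies between the two deterministic sets $\{yf\le\pm\eps/R\}$. In the collar, their masses differ from that of $\{yf\le0\}$ by $O(\eps R^{-2})$. Outside the collar, their masses are $O(R^{-2})$ by Lemma \ref{apriori}. Their empirical masses have standard deviation $O(R^{-1}M^{-1/2})=o(R^{-2})$. This proves the claim about the errors.

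Since $|\ell'|\le\ell$, replacing $f$ by $\hat f$ changes each loss by a factor $1+o(1)$. Finally, $\ell(yf)\ls R$ has mean $O(1/R)$. So $\hat L(f)$ has standard deviation $O(M^{-1/2})=o(1/R)$.\qed

\subsection{Proof of Proposition \ref{weights}}
Let the weights be $w_+\ne w_-$, and keep $\varrho$ for the unweighted density. Lemmas \ref{apriori} and \ref{tangential} hold with the same proofs, because a vector field tangent to $\Gamma$ annihilates the weight. In view of \eqref{markov}, it remains to show that $\err(t)\gtrsim1/R$.

Suppose that $R\err(t)\to0$ along a sequence of times tending to infinity. Since $|\partial_zf|\ls R$, each fiber has misclassified length $\gtrsim\min\{|b|,1\}/R$. Hence $b\to0$ in measure on $\Gamma$. Fix $\Lambda\ge1$ and put $a_t=\partial_zu|_\Gamma$. By Lemma \ref{tangential}, $a_t$ is bounded, and $f(x,m/R)=b+a_tm+o(1)$ uniformly for $|m|\le\Lambda$. Therefore
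\[
R\int_{\{|\varphi|\le\Lambda/R\}}dr=(w_+-w_-)\int_\Gamma\varrho_0\int_0^\Lambda\sigma(-a_tm)\,dm\,dx+o(1).
\]
The double integral is bounded below by a positive constant independent of $\Lambda$. On the other hand, Lemma \ref{apriori} gives $R\int dr=R\langle f',1\rangle\to0$ and $R\int_{\{|\varphi|>\Lambda/R\}}d|r|\ls1/\Lambda$. For large $\Lambda$ this is a contradiction.\qed

\end{document}
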